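# QuadTraX: Littlestone Dimension and Re-insertions Set the Price of Counting under Pure Per-Record Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UniTraX system of Munz et al. gives every record its own privacy budget and publishes the consumption of every point of the parameter space. Its guarantee is pure differential privacy, and its charges add up: $k$ counts with noise of standard deviation $1/\varepsilon$ cost a point that they cover $\Theta(k\varepsilon)$.

This paper presents QuadTraX, an extension with the same guarantee, for adaptive analysts and changing databases. It requires counts to come from a query language of finite dual Littlestone dimension $d$, and it counts each record during at most $m$ stays in the database. The parameter space may be infinite. With $k$ known in advance and a constant probability of inaccuracy, the same $k$ counts cost $O(\varepsilon\sqrt{k(d+m)})$. We also give a per-point charge for arbitrary noise levels and unbounded sessions. For tables with an identifier column and a common budget of at most 1, we prove that $d+m$ is the optimal factor between total squared precision and squared budget, up to a universal constant, for every language. If $d$ or $m$ is infinite, linear cost is unavoidable on such tables.

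## 1 Introduction

A differentially private database stops being useful once its privacy budget is spent [7]. How much an analyst can learn therefore depends on how queries are charged.

One way to stretch the budget is to charge only the records that a query touches. ProPer [9] does this with secret accounts. UniTraX [16] keeps an account for every *possible* record, so the accounts can be public and analysts can see where the data is exhausted. Its main theorem says that changing the updates to a set $R$ of records changes the log-probability of any observation by at most the sum of the initial budgets in $R$. This is a *pure* guarantee: it has no failure probability.

Both systems add up the privacy parameters of the queries. Individual privacy filters [11, 13] add up their squares, which allows quadratically more queries, but the resulting guarantee is not pure. Known pure mechanisms with square-root cost [12, 17] take the whole workload in advance, on a fixed database, and pay for the size of the domain. In UniTraX queries arrive one at a time, records come and go, and the domain may be infinite. Some loss is inevitable here, since a binary search over a real-valued column already forces linear cost [5].

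This paper determines when linear cost can be avoided. The answer depends on how *predictable* a single record is. An observer who guesses, before each count, whether a given record will be counted can be surprised for two reasons: the record's attributes, or its arrival or departure. The dual Littlestone dimension $d$ of the query language bounds the surprises of the first kind. If a record has at most $m$ stays in the database, there are at most $2m$ of the second kind.

Our system, QuadTraX, answers counts with Gaussian noise. With a small probability $\beta$ it also secretly adds *phantoms*. These are heavy artificial contributors that act as such observers and correct their guesses at random times. Any sequence of answers that points strongly to a real record is explained nearly as well by a phantom. This removes the tail of the Gaussian privacy loss.

We make three contributions.

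1. We strengthen the privacy theorem of UniTraX (Theorem 1). All its queries remain available at their old price. For finite $d$ and $m$, the counts covering a point $r$ together cost
$$O\Big(\sqrt{V(r)\big((d+m)\ln\tfrac{2W}{V(r)}+\ln\ln\tfrac{3W}{W_0}+\ln\tfrac1\beta\big)}\Big).$$
Here $V(r)$ is the sum of their squared precisions, $W_0>0$ is a parameter, and $W$ is $W_0$ plus the sum of squared precisions of all counts.
2. We show that the factor $d+m$ is optimal for every language, among all online monitors with a pure guarantee, on tables with an identifier column and a common budget of at most 1 (Theorem 2).
3. We give languages for which the factor $\ln(W/V(r))$ is necessary for any monitor whose answers are close to Gaussian (Proposition 2).

Sect. 2 compares the systems on an example, and Sect. 3 outlines the design. Sect. 4 gives the formal model and the privacy theorem, which Sect. 5 proves. Sect. 6 contains the lower bounds, Sect. 7 discusses related work, and Sect. 8 concludes.

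## 2 System Comparison

Consider a patient table with four free-text columns: diagnosis, drug, employer and town. Each record also has a serial number assigned on arrival, and all records have the same budget. An analyst asks $k$ counts, each a conjunction of equality tests on the text columns. She picks each count after seeing the previous answers and wants noise of standard deviation $1/\varepsilon$. Figure 1 lists the budget this can require.

| System | Guarantee | Queries | Budget for $k$ counts |
|---|---|---|---|
| UniTraX [16] | pure, per record | adaptive | $\Theta(k\varepsilon)$ |
| Individual filter [11] | approximate, per record | adaptive | $O(\varepsilon\sqrt{k\ln(1/\delta)}+k\varepsilon^2)$ |
| $K$-norm [12] | pure, global | fixed in advance | $O(\varepsilon\sqrt{k\ln N})$ |
| **QuadTraX** | pure, per record | adaptive | $O(\varepsilon\sqrt{k(d+m)})$ |

**Fig. 1.** System comparison. $N$ is the number of cells into which the queries cut the domain. The $K$-norm row refers to error averaged over the queries. The last row assumes known $k$ and constant $\beta$.

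**UniTraX.** Laplace noise of the required size costs $\sqrt2\,\varepsilon$ per count. For $k=10^6$, a point covered by every count pays about $1.4\cdot10^6\,\varepsilon$.

**Individual Filter.** The cost grows as $\sqrt k$, but some transcripts have arbitrarily large privacy loss.

**$K$-Norm Mechanism.** The noise depends on the whole workload, so the analyst cannot react to answers.

**Our System (QuadTraX).** The domain is infinite, but $d=4$ and $m=1$. With $\beta=1/20$, inequality (5) below bounds the charge by $32\varepsilon\sqrt{6k}$. For $k=10^6$ this is less than $7.9\cdot10^4\,\varepsilon$. Our constants are not optimized, and the bound beats UniTraX here only for $k>3072$. For shorter analyses the analyst can use the original queries.

## 3 Design Overview

**Threat Model.** Analysts are adaptive, may collude, and may have any side information. They see answers, rejections, the public accounts, and the fact that an update took place. They do not see the contents of updates or the coins of the monitor.

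**Goals.** We keep the guarantee and the public accounts of UniTraX. We also keep its rule that a query is charged only to the points it covers. Subject to this, counts should be as cheap as possible.

**Query Languages.** Let $\mathcal R$ be the parameter space, that is, the set of possible records. A *language* $\mathcal S$ is a family of subsets of $\mathcal R$, fixed in advance. For $U\subseteq\mathcal R$, define $\dim U$ recursively:

- $\dim\emptyset=-1$, and $\dim U\ge0$ if $U\neq\emptyset$;
- $\dim U\ge e+1$, for $e\ge 0$, if some $S\in\mathcal S$ has $\dim(U\cap S)\ge e$ and $\dim(U\setminus S)\ge e$.

The *dimension* of the language is $d=\dim\mathcal R$. It is the Littlestone dimension [15] of the class of maps $S\mapsto\mathbf 1[r\in S]$, also called the dual Littlestone dimension of $\mathcal S$. By definition, every nonempty $U$ of finite dimension satisfies
$$\min\{\dim(U\cap S),\dim(U\setminus S)\}\le\dim U-1\qquad(S\in\mathcal S).\tag{1}$$

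If some strategy guesses the memberships of an unknown point with at most $e$ mistakes, then $d\le e$. Indeed, an adversary can follow the recursion and contradict $d$ guesses in a row.

For example, suppose subspaces combine equality tests on $n$ columns of arbitrary type with any test on further columns that hold $b$ bits in total. Then $d\le n+b$. Guess "outside" unless all the equality tests are known to hold, and otherwise follow the majority of the remaining values of the $b$ bits. Each mistake reveals a column or halves those values. In contrast, ranges over a real-valued column have $d=\infty$.

**Stays.** A *stay* of a record is a maximal period during which it is in the database. A record is *visible* during its first $m$ stays, where $m\ge1$ is a parameter. Counts see only visible records, so the curator should choose $m$ to cover the re-insertions it permits. Privacy holds for all update sequences, whatever $m$ is. If records receive serial numbers on arrival, $m=1$ suffices.

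**Accounts.** Besides the linear account $H(r)$ of UniTraX, every point has a sum $V(r)$ of squared precisions and a charge $K(r)$ computed from it. The point has consumed $H(r)+K(r)$. All three values are public.

## 4 Formal Description and Differential Privacy

### 4.1 Formal Model of QuadTraX

The model extends that of [16]. Fix a language of finite dimension $d$, a finite $m\ge1$, and parameters $\beta\in(0,1)$ and $W_0>0$. Put $D=d+2m\ge2$. For $0<v\le w$ and $w\ge W_0$, let
$$\Lambda(v,w)=D\ln\frac{256\,w}{v}+\ln\frac{3+\log_2(w/W_0)}{\beta}.$$

**Database.** The database is a finite set $E\subseteq\mathcal R$. Each point $r$ has an initial budget $r.c_B\ge0$, which is one of its fields.

**Public State.** The public state consists of maps $H,V,K:\mathcal R\to\mathbb R^{\ge0}$, a number $W$, and the subspaces selected by the analyst.

**Analyst.** The analyst's next request is a function of her observations so far. A randomized analyst is handled by fixing her coins. She may ask two kinds of query.

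- A *general query* $Q_\varepsilon(S)$ runs an $\varepsilon$-differentially private algorithm with discrete output and fresh coins on $E\cap S$. The set $S\subseteq\mathcal R$ is arbitrary and may depend on the public state. These are the queries of UniTraX.
- A *count* $(f,\varepsilon)$ has a precision $\varepsilon>0$ and a weight function $f=\sum_l\alpha_l\mathbf 1_{S_l}$, given as a finite convex combination of sets $S_l\in\mathcal S$. A single set gives an ordinary count. Mixtures of threshold sets give sums of bounded columns, if the language contains those sets.

**Phantoms.** At the start, the monitor secretly creates $n$ phantoms with probability $(1-\beta)\beta^n$, for $n=0,1,\dots$. They behave independently. Each draws an index $i\ge0$ with probability $1/((i+1)(i+2))$ and, independently, an index $a\ge0$ with probability $2^{-a-1}$. Its horizon, weight and hint rate are
$$\widehat W=2^iW_0,\qquad M=2^a/\sqrt{\widehat W},\qquad\kappa=D/\widehat W.$$

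A phantom owns two *guessers*. A guesser has a state $(U,b)$, initially $(\mathcal R,0)$. The set $U$ holds its candidate points, and the bit $b$ is its belief about visibility. On input $S\in\mathcal S$ and $\varepsilon$, it takes the following step.

1. Let $\mathit{side}=1$ if $\dim(U\cap S)\ge\dim(U\setminus S)$, and $\mathit{side}=0$ otherwise. The *guess* is $\gamma=b\cdot\mathit{side}$.
2. With probability $e^{-\kappa\varepsilon^2}$ there is no hint. The guesser outputs $\gamma$ and keeps its state.
3. Otherwise it outputs $1-\gamma$ and receives one of two equally likely hints. The hint *flip* replaces $b$ by $1-b$. The hint *learn* replaces $U$ by $U\setminus S$ if $\mathit{side}=1$, and by $U\cap S$ if $\mathit{side}=0$.

On an accepted count $(f,\varepsilon)$, a phantom first looks at the updated value of $W$. If $W>\widehat W$, it has *retired* and contributes 0. Otherwise it draws $S_l$ with probability $\alpha_l$ and passes it to both guessers. They step independently and output $G$ and $G'$. The phantom contributes $M(G-G')$.

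**Execution Semantics.** A *fresh* configuration has $V=K=0$, $W=W_0$ and newly drawn phantoms. The database, the analyst and $H$ are arbitrary, and records already present are in their first stay. The system evolves by the following rules.

(UPDATE) The database becomes $(E\cup R_{in})\setminus R_{del}$, for finite sets $R_{in}$ and $R_{del}$. The analyst learns only that an update occurred.

(SELECT), (READ) The analyst names a subspace or reads the public state.

(QUERY) The query $Q_\varepsilon(S)$ is accepted if $H(r)+K(r)+\varepsilon\le r.c_B$ for all $r\in S$. It is then run, and $H$ grows by $\varepsilon$ on $S$. The silent-dropping variant of [16] first shrinks $S$ to the points that pass this test.

(COUNT) For a count $(f,\varepsilon)$, let $W'=W+\varepsilon^2$. For each $r$ with $f(r)>0$, let
$$V'(r)=V(r)+\varepsilon^2f(r),\qquad K'(r)=11\sqrt{V'(r)\,\Lambda(V'(r),W')}.$$
Other points keep their values. The count is accepted if $H(r)+K'(r)\le r.c_B$ whenever $f(r)>0$. The primed values then replace the old ones, and the answer is
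$$\sum_{r\text{ visible}}f(r)\;+\;(\text{contributions of all phantoms})\;+\;\mathcal N(0,1/\varepsilon^2).$$

(REJECT) A query that is not accepted returns "reject" and leaves the monitor's state unchanged.

**Trace Semantics.** A *trace* is a finite sequence of labels recording the contents of all updates and all observations of the analyst. Its *weight* is a probability in the discrete observations and a density in the answers to counts, averaged over the phantoms. Updates have weight 1. Rounding the answers would turn the densities into probabilities and preserve the privacy bound.

### 4.2 Privacy Property and Its Formalization

Suppose two traces have updates at the same positions and agree on all other labels. Then $dist(\sigma_0,\sigma_1)$ is the set of records on which the sets $R_{in}$, or the sets $R_{del}$, differ in some update. The following property is that of [9, 16].

**Definition 1 (Privacy).** *A monitor preserves privacy if any two traces $\sigma_0,\sigma_1$ from the same fresh configuration, with weights $p_0,p_1$ and $dist(\sigma_0,\sigma_1)=R$, satisfy $p_0\le\exp\big(\sum_{r\in R}r.c_B\big)\,p_1$.*

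The condition is symmetric in the two traces. It also covers continuations of a common prefix, because the weight of the prefix cancels.

**Theorem 1 (Privacy of QuadTraX).** *For every parameter space, every language of finite dimension and every finite $m\ge1$, QuadTraX preserves privacy. More precisely, two traces as in Definition 1 end in the same public state, and*
$$p_0\le\exp\Big(\sum_{r\in R}\big(\Delta H(r)+K(r)\big)\Big)\,p_1,$$
*where $\Delta H$ is the increase of $H$ along the traces and $K$ is the final charge.*

An analyst who asks no counts keeps $K=0$ and is interacting with UniTraX. So Theorem 1 contains the main theorem of [16].

**Proposition 1 (Accuracy).** *With probability at least $1-\beta$, every accepted count of the session returns the true weighted count of the visible records plus its own Gaussian noise.*

*Proof.* With probability $1-\beta$ there are no phantoms. This event is independent of the Gaussian noise. ∎

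We claim no accuracy outside this event. Privacy holds without exception.

## 5 Proof of Privacy

Fix a trace whose accepted counts are $(f_1,\varepsilon_1),\dots,(f_k,\varepsilon_k)$. A *run* of a phantom consists of its two indices, the sets it draws and the hints of its guessers. Runs form a countable set, and their distribution $\mu$ depends only on the sequence of counts.

A run determines a vector $g\in\mathbb R^k$, where $g_t$ is $\varepsilon_t$ times the phantom's contribution to count $t$. Let $Z$ be the sum of these vectors over all phantoms, and let $\varphi$ be the standard Gaussian density on $\mathbb R^k$. The scaled noise has the positive, smooth density
$$q(z)=\mathbb E\,\varphi(z-Z).$$

We bound the slope of $\ln q$ in the direction of any record. The first lemma bounds it in every direction that a phantom can imitate on average. We write $|\cdot|$ for the Euclidean norm and $\mathrm{KL}$ for relative entropy.

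**Lemma 1 (Slope).** *Let $\nu$ be a distribution on runs with $\mathrm{KL}(\nu\|\mu)$ and $\mathbb E_\nu|g|^2$ finite. For all $z\in\mathbb R^k$,*
$$\big|\langle\mathbb E_\nu g,\nabla\ln q(z)\rangle\big|\le\ln\tfrac1\beta+\mathrm{KL}(\nu\|\mu)+\tfrac12\mathbb E_\nu|g|^2.$$

*Proof.* Let $\mathbb E_z$ denote expectation after reweighting the law of $Z$ by $\varphi(z-Z)/q(z)$. Put $\psi=-\nabla\ln q(z)=\mathbb E_z[z-Z]$. For any fixed vector $g$, Jensen's inequality gives
$$\frac{q(z-g)}{q(z)}=\mathbb E_z\exp\big(\langle g,z-Z\rangle-\tfrac12|g|^2\big)\ge\exp\big(\langle g,\psi\rangle-\tfrac12|g|^2\big).$$
The number of phantoms is geometric, so $q(z)=(1-\beta)\varphi(z)+\beta\,\mathbb E_\mu\,q(z-g)$. Hence
$$\mathbb E_\mu\exp\big(\langle g,\psi\rangle-\tfrac12|g|^2\big)\le1/\beta.$$
Exchanging the two guessers preserves $\mu$ and negates $g$, so the same bound holds with $-\psi$. Now apply the change-of-measure inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^F$ to $F=\pm\langle g,\psi\rangle-\frac12|g|^2$. ∎

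**Coaching a Guesser.** The distributions $\nu$ that we need steer the guessers towards a given record. They exist only in the proof.

Fix a point $r$ and bits $s_1,\dots,s_k$ such that $0,s_1,\dots,s_k$ changes value at most $2m$ times. Fix a horizon $\widehat W$ such that $f_t(r)=0$ at every count after retirement. Before retirement, let $S_t$ be the set drawn at count $t$, and define the *label* $\ell_t=s_t\mathbf 1[r\in S_t]$. After retirement, set both the label and the output $G_t$ to 0. In both cases $\mathbb E\ell_t=s_tf_t(r)$.

A guesser *coached at rate* $\rho\ge0$ receives its hints as follows.

- If its guess equals $\ell_t$, it receives no hint.
- Otherwise it receives a hint with probability $\pi_t=1-e^{-\rho\varepsilon_t^2}$. The hint is *flip* if $b\ne s_t$, and *learn* if $b=s_t$.

Its *error* is $\mathbb E\sum_t\varepsilon_t^2\,\mathbf 1[G_t\ne\ell_t]$. Its *divergence* is the expected sum, over its steps, of the relative entropy of the coached hint distribution with respect to the distribution of Sect. 4.1.

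**Lemma 2 (Coaching).** *At a rate $\rho\ge\kappa$, the error is at most $D/\rho$ and the divergence is at most $D\ln(2e\rho/\kappa)$. At rate 0, all outputs are 0, the error is at most $\sum_t\varepsilon_t^2f_t(r)$, and the divergence is at most $D$.*

*Proof.* We first show that a coached guesser never receives more than $D$ hints. A *flip* changes $b$ to the current $s_t$. So $s$ changes before the first flip and between any two flips, and there are at most $2m$ flips.

A *learn* occurs when $b=s_t$ and the guess is wrong. This forces $b=s_t=1$ and $\mathit{side}\ne\mathbf 1[r\in S_t]$. The new $U$ therefore still contains $r$, and it is a part of minimum dimension. By (1), $\dim U$ drops. It starts at $d$ and stays nonnegative, so there are at most $d$ such hints.

Let $w_t$ be the probability that the guess at count $t$ is wrong, with $w_t=0$ after retirement. The expected number of hints is $\sum_tw_t\pi_t\le D$. The output is wrong exactly when the guess is wrong and no hint arrives. Since $ye^{-y}\le1-e^{-y}$, the error is
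$$\sum_tw_t\,\varepsilon_t^2e^{-\rho\varepsilon_t^2}\le\frac1\rho\sum_tw_t\pi_t\le\frac D\rho.$$

For the divergence, put $\pi'_t=1-e^{-\kappa\varepsilon_t^2}$. A step with a correct guess contributes $\kappa\varepsilon_t^2$. These contributions total at most $\kappa\widehat W=D$. A step with a wrong guess contributes
$$\pi_t\ln\frac{2\pi_t}{\pi'_t}+(1-\pi_t)\ln\frac{1-\pi_t}{1-\pi'_t}\le\pi_t\ln\frac{2\rho}\kappa.$$
Here we used $1\le\pi_t/\pi'_t\le\rho/\kappa$, which holds because $1-e^{-y}$ is increasing and concave. In expectation these steps total at most $D\ln(2\rho/\kappa)$.

At rate 0 there are no hints, so $b$ stays 0 and every output is 0. The error is $\sum_t\varepsilon_t^2\,\mathbb E\ell_t$, and every step contributes $\kappa\varepsilon_t^2$ to the divergence. ∎

Faster coaching reduces the error polynomially but raises the divergence only logarithmically. Chaining over the rates therefore reaches the record's exact direction at a bounded total cost.

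**Lemma 3 (One Record).** *Let $r$ and $s$ be as above, and define $u(r,s)\in\mathbb R^k$ by $u(r,s)_t=\varepsilon_ts_tf_t(r)$. If $K(r)$ is the charge at the end of the trace, then for all $z$,*
$$\big|\langle u(r,s),\nabla\ln q(z)\rangle\big|\le K(r)/2.$$

*Proof.* If no count has $f_t(r)>0$, then $u(r,s)=0$. Otherwise let $v=\sum_t\varepsilon_t^2f_t(r)$, and let $w$ be the value of $W$ just after the last count with $f_t(r)>0$. Write $\theta=w/v\ge1$ and $\Lambda=\Lambda(v,w)$, so that $K(r)=11\sqrt{v\Lambda}$.

*Parameters.* Take $i=\lceil\log_2(w/W_0)\rceil$. Then $w\le\widehat W\le2w$, and a phantom with this horizon does not retire before the last count that covers $r$. Let $a_*$ be the least integer with
$$M_*:=2^{a_*}/\sqrt{\widehat W}\ge\sqrt{\Lambda/(2v)}.$$
Since $\Lambda\ge2$ and $\widehat W\ge v$, we have $a_*\ge0$. Minimality gives
$$M_*\le\sqrt{2\Lambda/v},\qquad2^{a_*}\le2\sqrt{\Lambda\theta}.\tag{2}$$

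*Levels.* Let $\rho_0=0$, and let $\rho_j=4^jD/v$ for $j\ge1$. For $j\ge1$ we have $1\le\rho_j/\kappa\le2\cdot4^j\theta$. By Lemma 2, for every $j\ge0$, a guesser coached at rate $\rho_j$ has error at most $4^{-j}v$ and divergence at most $D\ln(4e\,4^j\theta)$.

Let $u^{(j)}_t$ be $\varepsilon_t$ times its expected output at count $t$. Then $u^{(0)}=0$. Since the error tends to 0, we have $u^{(j)}\to u(r,s)$.

*Links.* For $j\ge1$, define a distribution $\nu_j$ on runs. The indices are $i$ and $a_*+j$, so the weight is $2^jM_*$. The sets $S_t$ are drawn as under $\mu$. Given these sets, the two guessers are coached independently, at rates $\rho_j$ and $\rho_{j-1}$. Then
$$\mathbb E_{\nu_j}g=2^jM_*\big(u^{(j)}-u^{(j-1)}\big).$$
The two guessers share their labels, so $(G_t-G'_t)^2\le\mathbf 1[G_t\ne\ell_t]+\mathbf 1[G'_t\ne\ell_t]$. Therefore
$$\mathbb E_{\nu_j}|g|^2\le4^jM_*^2\big(4^{-j}+4^{-(j-1)}\big)v=5M_*^2v.$$
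By the chain rule for relative entropy, $\ln\frac1\beta+\mathrm{KL}(\nu_j\|\mu)\le L_j$, where
$$L_j=\ln\tfrac1\beta+2\ln(i+2)+(a_*+j+1)\ln2+2D\ln(4e\,4^j\theta).$$

*Summation.* Apply Lemma 1 to $\nu_j$, divide by $2^jM_*$, and sum over $j\ge1$. The differences $u^{(j)}-u^{(j-1)}$ telescope, so
$$\big|\langle u(r,s),\nabla\ln q(z)\rangle\big|\le\frac{\bar L}{M_*}+\frac52M_*v,\qquad\bar L=\sum_{j\ge1}2^{-j}L_j.\tag{3}$$
Since $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$,
$$\bar L=\ln\tfrac1\beta+2\ln(i+2)+(a_*+3)\ln2+2D\ln(64e\theta).$$
By (2), $(a_*+3)\ln2\le\frac12\ln(256\theta)+\frac12\ln\Lambda$. Also $i+2\le3+\log_2(w/W_0)$ and $64e\le256$. Using $2D+\frac12\le\frac94D$ and $\frac12\ln\Lambda\le\frac14\Lambda$, we obtain
$$\bar L\le\tfrac94\Lambda+\tfrac14\Lambda=\tfrac52\Lambda.$$
Finally, $M_*$ is within a factor $\sqrt2$ of $\sqrt{\Lambda/v}$. So the right side of (3) is at most
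$$\tfrac52\big(\sqrt2+\tfrac1{\sqrt2}\big)\sqrt{v\Lambda}<\tfrac{11}2\sqrt{v\Lambda}=K(r)/2.\qquad∎$$

**Proof of Theorem 1.** The analyst observes the same things in both traces. The acceptance tests and the changes to the accounts use only public information. By induction on the length of the traces, they therefore contain the same requests and pass through the same public states. In particular, they share the counts $(f_t,\varepsilon_t)$ and the density $q$.

Let $y_t$ be $\varepsilon_t$ times the observed answer to count $t$. For $\iota\in\{0,1\}$, let $x^\iota_t$ be $\varepsilon_t$ times the true weighted count of the visible records in $\sigma_\iota$. Let $\Pi_\iota$ be the product of the probabilities of the observed answers to general queries in $\sigma_\iota$.

Draw all coins of the phantoms in advance. Given these coins, the weight of a trace is the product of the weights of its steps. Averaging over the coins gives
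$$p_\iota=\Pi_\iota\cdot q(y-x^\iota)\prod_{t=1}^k\varepsilon_t.\tag{4}$$
Adaptivity does not affect this identity, because a fixed trace determines all its queries.

A record outside $R$ has the same presence and visibility in both traces. The inputs of an accepted general query $Q_\varepsilon(S)$ thus differ in at most $|R\cap S|$ records, and its probabilities differ by a factor of at most $e^{\varepsilon|R\cap S|}$. Multiplying over these queries gives
$$\Pi_0\le\exp\Big(\sum_{r\in R}\Delta H(r)\Big)\Pi_1.$$

Let $s^{r,\iota}_t$ indicate that $r$ is visible at count $t$ of $\sigma_\iota$. Starting from 0, this sequence changes at most $2m$ times. Moreover,
$$x^1-x^0=\sum_{r\in R}\big(u(r,s^{r,1})-u(r,s^{r,0})\big).$$
By Lemma 3, the derivative of $\ln q$ along $x^1-x^0$ is everywhere at most $\sum_{r\in R}K(r)$ in absolute value. Integrating along the segment from $y-x^1$ to $y-x^0$ yields
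$$q(y-x^0)\le\exp\Big(\sum_{r\in R}K(r)\Big)\,q(y-x^1).$$
With (4), this proves the displayed bound of the theorem.

If $r$ is never charged, then $\Delta H(r)+K(r)=0$. Otherwise the test at its last charge ensures $\Delta H(r)+K(r)\le r.c_B$. Definition 1 follows. ∎

## 6 Optimality

**Setting.** Let $\mathcal R=\mathcal X\times\mathbb N\times\{c\}$. The second column is an identifier, and every point has budget $c>0$. The language tests only the $\mathcal X$ component and contains a nonempty set. Points with the same $\mathcal X$ component are *twins*. In this section $d$ and $m$ may be infinite.

A *script* is a fixed finite sequence of updates and ordinary counts $(S_t,\varepsilon_t)$ with $S_t\in\mathcal S$. It starts from the empty database and gives each record at most $m$ stays. A *monitor* is any randomized algorithm that receives a script step by step and answers each count before seeing the next step. It may use any noise and any internal state.

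A monitor is *private* if the following holds. Whenever two scripts differ only in the updates to a set $R$ of records, the probabilities of any event on the answers differ by a factor of at most $e^{c|R|}$. This follows from Definition 1 by integration. A monitor is *accurate* on a script if each answer, taken separately, is within $2/\varepsilon_t$ of the true count with probability at least $7/8$.

**Definition 2 (Rate).** *A monitor has rate $\lambda$ if it is private, and it is accurate on every script with $\sum_t\varepsilon_t^2\le c^2/\lambda$.*

A smaller rate allows more queries for the same budget.

**Theorem 2 (Optimal Rate).** *In this setting, let $c\le1$.*

1. *If $d$ and $m$ are finite, then QuadTraX with suitable parameters has rate $1024(d+2m)$.*
2. *Every monitor of rate $\lambda$ satisfies $\lambda\ge\max\{d,m\}/4096$.*
3. *Let $d$ or $m$ be infinite, let $k\ge12$, and let $\varepsilon\le1$. If a private monitor is accurate on all scripts with $k$ counts of precision $\varepsilon$, then $c\ge k\varepsilon/80$.*

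The best rate is thus $\Theta(d+m)$ for every language. Part 3 shows that the linear charge of UniTraX is optimal up to a constant in the remaining cases. The rate is a worst case over scripts, and particular workloads, such as repetitions of one count, can be cheaper.

Both lower bounds follow from one lemma.

**Lemma 4.** *Let $1\le k\le\max\{d,m\}$ be an integer. If a private monitor is accurate on all scripts with $k$ counts of precision $\varepsilon$, then $c\,(4/\varepsilon+1)\ge k/8-\ln2$.*

*Proof.* Let $n=\lfloor4/\varepsilon\rfloor+1$. For each $\xi\in\{0,1\}^k$ we build a script on $n$ twins in which count $t$ has true value $n\xi_t$. The set used by count $t$ will depend only on $\xi_1,\dots,\xi_{t-1}$.

- If $k\le d$, unfold the definition of dimension. This gives sets $S_{\xi_1\dots\xi_{t-1}}\in\mathcal S$ and points $r_\xi$ with $\mathbf 1[r_\xi\in S_{\xi_1\dots\xi_{t-1}}]=\xi_t$ for all $t\le k$. Insert $n$ twins of $r_\xi$ and count these sets in order.
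- If $k\le m$, fix $n$ twins in a nonempty $S\in\mathcal S$ and count $S$ every time. Before count $t$, an update makes the twins present if $\xi_t=1$ and absent otherwise.

Decode an answer as 1 if it exceeds $n/2$, and as 0 otherwise. Since $n/2>2/\varepsilon$, each decoded bit is wrong with probability at most $1/8$. Let $A_\xi$ be the event that fewer than $k/4$ decoded bits differ from $\xi$. By Markov's inequality, $A_\xi$ has probability at least $1/2$.

Now replace every update of the script by an empty one. By privacy, $A_\xi$ still has probability at least $e^{-cn}/2$.

Choose $\xi$ uniformly at random. In the emptied script, the $t$-th decoded bit depends only on $\xi_1,\dots,\xi_{t-1}$ and the monitor's coins. So the number of disagreements is binomial with parameters $k$ and $1/2$. By Hoeffding's inequality, $A_\xi$ has probability at most $e^{-k/8}$. Hence $cn\ge k/8-\ln2$. ∎

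**Proof of Theorem 2.** For part 1, take $\beta=1/20$. The product $v\Lambda(v,w)$ increases in both arguments on its domain. As long as $\sum_t\varepsilon_t^2\le W_0$, we have $V(r)\le W_0$ and $W\le2W_0$. Since $D\ge2$, this gives
$$K(r)\le11\sqrt{W_0(D\ln512+\ln80)}\le32\sqrt{DW_0}.\tag{5}$$
Set $W_0=c^2/(1024D)$ and start with $H=0$. Then no count is rejected. By Proposition 1, an answer is off by more than $2/\varepsilon_t$ with probability at most $1/20+\Pr[|\mathcal N(0,1)|>2]<1/8$. Privacy is Theorem 1.

For part 2, let $k\le\max\{d,m\}$ be a positive integer. It suffices to show $\lambda\ge k/4096$. If $k\ge28$, apply Lemma 4 with $\varepsilon=c/\sqrt{\lambda k}$. This gives
$$4\sqrt{\lambda k}\ge k/8-\ln2-1\ge k/16,$$
as required.

If $k\le27$, use a single count of a nonempty set, with $\varepsilon=c/\sqrt\lambda$. Compare an empty update with one that inserts $n=\lfloor4/\varepsilon\rfloor+1$ twins into that set. The answer exceeds $n/2$ with probability at most $1/8$ in the first case and at least $7/8$ in the second. So $\ln7\le cn\le4\sqrt\lambda+1$, which gives $\lambda>1/20>k/4096$.

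For part 3, Lemma 4 gives $5c/\varepsilon\ge k/8-\ln2\ge k/16$. ∎

**The Logarithmic Factor.** Theorem 2 measures the total precision of a session. A point covered by only a small share of the counts pays less in QuadTraX, but its charge contains the factor $\ln(W/V(r))$. For Gaussian answers this factor cannot be removed in general.

Let $\mathcal X=\{1,\dots,h\}^d$ with $h\ge256$ and finite $d\ge1$. Let the language consist of the $hd$ tests "column $j$ equals $e$". Its dimension is $d$. Consider scripts with one update followed by all $hd$ counts in a fixed order, each with precision $\varepsilon\le1$. Every point has $V=d\varepsilon^2$, and the total squared precision is $hV$.

**Proposition 2.** *Suppose that on these scripts the answers of a private monitor are within total variation distance $1/4$ of the true counts plus independent $\mathcal N(0,1/\varepsilon^2)$ noise. Then $c\ge\frac1{36}\sqrt{Vd\ln h}$.*

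*Proof.* Insert $n=\lceil8\sqrt{\ln h}/\varepsilon\rceil\le9\sqrt{\ln h}/\varepsilon$ twins with attributes $x\in\mathcal X$. Decode each column as the value with the largest answer.

Under Gaussian noise, a column is decoded wrongly with probability at most $2h\,e^{-n^2\varepsilon^2/8}\le2h^{-7}$. By Markov's inequality, at least half of the columns are correct with probability at least $3/4$. Under the monitor this probability is at least $1/2$. On the empty database it is therefore at least $e^{-cn}/2$.

For uniformly random $x$, the same probability on the empty database is at most $2^dh^{-d/2}$. Thus
$$cn\ge\tfrac d2\ln h-(d+1)\ln2\ge\tfrac d4\ln h,$$
and so $c\ge\varepsilon d\sqrt{\ln h}/36$. ∎

With $m=1$, $\beta=1/20$ and $W_0=hV$, QuadTraX charges $O(\sqrt{Vd\ln h})$ on these scripts, which matches the bound. The restriction to Gaussian answers matters, since Laplace noise answers this particular workload at cost $O(d\varepsilon)$.

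## 7 Related Work

ProPer [9] and UniTraX [16] are the closest earlier systems. Our model, privacy property and public accounts are theirs, as is the treatment of general queries. Rogers et al. [21] introduced privacy filters for adaptively chosen parameters. Feldman and Zrnic [11] and Koskela et al. [13] give per-record filters with quadratic charges under Rényi and Gaussian privacy. Regehr et al. [20] and Tran et al. [22] characterize when natural filters are valid. The quadratic filters apply to more queries than our rule (COUNT), but they do not give a pure guarantee.

Hardt and Talwar [12] answer $k$ linear queries, fixed in advance on a universe of size $N$, with pure privacy and error $O(\sqrt{k\log N}/c)$ per answer. They also prove lower bounds by packing, a method that we use in Sect. 6. Nikolov [17], Fitzsimons [10] and Zou [23] study pure release of finite workloads with error measured against the database size. Those bounds are stronger than ours when the database is small relative to the workload. They depend on the size of the universe, while ours depend on neither size.

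Two of these works are also close in technique. Fitzsimons compares a likelihood with likelihoods at a sparse family of shifted inputs, at quadratic cost, much as the Jensen step of Lemma 1 does. Zou obtains pure privacy by smoothing the input with noise. Lin et al. [14] purify approximate mechanisms by post-processing a finished output, at a cost that depends on its dimension.

Continual observation [8] and online release of linear queries [18, 19] exploit correlations within a workload. On structured workloads they can beat any charge based only on the sum of squared precisions. Bun, Steinke and Ullman [5] separate offline, online and adaptive queries. They show by binary search that adaptive threshold queries have linear cost under pure privacy, and Lemma 4 extends that argument to every language and to updates. Littlestone dimension is also known to govern private learnability [2, 6].

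Our guessers come from online learning. The rule for $\mathit{side}$ is Littlestone's standard optimal algorithm [15]. Describing a hypothesis by the times at which this algorithm must be corrected is due to Ben-David, Pál and Shalev-Shwartz [4]. Alon et al. [1] combine random corrections with chaining to remove a logarithm from regret bounds, and Lemmas 2 and 3 adapt their idea to weighted, per-point and changing data. Chaining with relative entropy appears in Audibert and Bousquet [3]. What we add is the use of these predictors as hidden noise, which turns a mistake bound into a pure privacy guarantee, and the resulting characterization of the optimal rate.

## 8 Conclusion and Future Work

QuadTraX keeps the pure per-record guarantee and the public accounts of UniTraX. For languages of finite dimension $d$ and at most $m$ counted stays per record, it lowers the cost of counts from linear to square-root growth. In the setting of Sect. 6, the best possible rate is $\Theta(d+m)$ for every language, and linear cost is necessary when either parameter is infinite.

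Three questions remain. First, our constants are large. Second, we have not implemented the system and make no claim about running time, since evaluating $\dim$ can be expensive. Third, through $\ln(W/V(r))$, counts elsewhere in the parameter space raise the price of later counts at $r$. We do not know whether non-Gaussian noise can remove this factor for every language.
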